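# Sharp Safety Multipliers for Bayesian Control Barriers: Minimum-Phase Systems and Analytic Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dhiman, Khojasteh, Franceschetti and Atanasov control an $n$-dimensional system of relative degree $r$, modeled by a matrix variate Gaussian process, through a second-order cone program. The program requires the mean of a barrier condition to exceed a multiple of its standard deviation. At risk $\delta$ their squared multiplier is $(1-\delta)/\delta$, and their proof bounds the risk at one instant. We show that, when the input gain is uncertain, the relative degree forces the barrier condition to be exactly Gaussian. We then bound the risk of the whole trajectory, over an infinite horizon and all model updates. After $k$ measurements, a squared multiplier of $2\log(1/\delta)+2\log\log k$, plus lower-order terms, suffices for exponentially minimum-phase systems with sufficiently Hölder-smooth sample paths. The zero dynamics and their equilibrium may be unknown. For analytic models with a regular zero dynamics manifold, no stability is needed, and the second coefficient becomes $2(n-r+1)$. At zero safety margin, all these leading coefficients are optimal in the worst case. The guarantees assume sampling points chosen from earlier measurements and a strict initial barrier inequality. They hold while the program is feasible and the state stays in a compact domain.

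**Index Terms.** Gaussian process, control barrier function, high relative degree, zero dynamics, infinite-horizon safety.

## I. Introduction

A robot that learns its dynamics during operation must decide how far to trust the current model. Consider a vehicle that approaches a wall while estimating its braking response. A small allowance for model error risks a collision, and a large one leaves no admissible input. The allowance must also remain adequate through every future update of the model.

Control barrier functions reduce safety to an inequality that is affine in the input [2], [3]. Dhiman et al. [1] combine them with a matrix variate Gaussian process (MVGP) model. Their main synthesis result [1, Prop. 6] is a second-order cone program (SOCP) for arbitrary relative degree. It uses the multiplier $\sqrt{(1-\delta)/\delta}$ from Cantelli's inequality, and Monte Carlo estimation of the moments is suggested for $r>2$. The conclusion is stated for trajectories, but the proof bounds the probability of the barrier inequality at a single instant.

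We keep this SOCP and determine the multiplier that it needs. Our **contributions** are as follows.

First, we show that an MVGP with uncertain input gain is compatible with relative degree $r$ only if the barrier condition is Gaussian. The instantaneous chance constraint is therefore exactly a cone constraint, with closed-form coefficients for every $r$ (Proposition 1).

Second, we prove infinite-horizon safety, for as long as the SOCP is feasible on a compact domain, when sampling points are chosen from earlier measurements (Proposition 2). To leading order, the squared multiplier is
$$2\log(1/\delta)+2(d+1)\log\log k .$$
Here $d=0$ for exponentially minimum-phase systems with sufficient finite smoothness, whatever the state dimension. For analytic models with a regular zero dynamics manifold, stable or not, $d=n-r$. These multipliers are in general too small to give a confidence band over the state space. They suffice because small violations of the barrier inequality matter only near the zero dynamics.

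Third, we show that at zero margin the leading coefficients cannot be reduced (Proposition 3). In particular, no fixed multiplier then gives a general trajectory guarantee under continued learning.

## II. Related Work

Trajectory guarantees for Gaussian process controllers are usually derived from a confidence band that holds at every state. In the Bayesian setting, discretization gives squared multipliers of order $\log(1/\delta)+n\log k$ [4], [5]. Lederer et al. [6] use a band of this kind for event-triggered learning with barrier constraints. Castañeda et al. [7] obtain recursive feasibility through event-triggered data collection. Aali and Liu [8] treat high relative degree under a bound on a reproducing kernel norm, with a multiplier that grows with the information gain. These three works also study feasibility, which we assume.

The smallest coefficient of a Bayesian band at a fixed sample size is studied in [9]. For Matérn kernels its square must grow like $\log k$. Proposition 2(a) achieves $\log\log k$ for sufficiently smooth Matérn kernels, so it cannot be recovered by sharpening such a band. Remark 4 gives a similar separation for the radial basis function (RBF) kernel.

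Our proofs borrow several ideas. Zero dynamics are classical [10], and our minimum-phase condition is an exponential variant of the one in [11]. Choi et al. [12] use minimum-phase conditions to study internal stability of safety filters with known dynamics. Iterated-logarithm confidence sequences are developed in [13]. Lemma 3 combines the exchange procedure for barycentric spanners [14], the tensor-power construction of norming sets [15] (see also [16]), and determinant counting as in [17]. The lower bound uses the information identity of [4].

## III. Problem Statement

Consider
$$\dot x=f(x)+g(x)u=F(x)\underline u,\qquad F=[f\ \ g],\quad \underline u=(1,u^\top)^\top, \tag{1}$$
with state in a compact set $\mathcal X\subset\mathbb R^n$ and input in a compact convex set $\mathcal U\subset\mathbb R^m$. All functions are defined on a bounded open neighborhood $\Omega$ of $\mathcal X$. A trajectory is *safe* if $h(x(t))\ge0$ throughout, where $h$ is known and smooth.

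### A. Notation

The standard normal distribution function is $\Phi$, and $\mathcal L_f$ is the Lie derivative along $f$. Causal convolution on $[0,\infty)$ is written $*$, and $\mathsf E_a(t)=e^{-at}$. The value of a constant $C$ may change between occurrences.

### B. Safety with Known Dynamics

Relative degree $r$ entails $\mathcal L_g\mathcal L_f^jh\equiv0$ for $0\le j\le r-2$. Put
$$\eta=(h,\mathcal L_fh,\dots,\mathcal L_f^{r-1}h),\qquad h^{(r)}=\mathcal L_f^rh+\mathcal L_g\mathcal L_f^{r-1}h\,u,\qquad \bar\eta=(\eta,h^{(r)}).$$
The zero dynamics evolve on $\mathcal Z=\{x\in\mathcal X:\eta(x)=0\}$.

Fix $\lambda_1,\dots,\lambda_r>0$ and let $\lambda=\min_j\lambda_j$. Along trajectories, define $\psi_0=h$ and $\psi_j=\dot\psi_{j-1}+\lambda_j\psi_{j-1}$. The *control barrier condition* is
$$\mathrm{CBC}(x,u)=\psi_r=h^{(r)}(x,u)+k_\alpha^\top\eta(x),$$
where $k_\alpha$ contains the lower coefficients of $\prod_j(s+\lambda_j)$. We fix an initial state with
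$$\psi_j(x_0)\ge0\quad(0\le j\le r-2),\qquad \psi_{r-1}(x_0)>0. \tag{2}$$
Maintaining $\mathrm{CBC}\ge0$ then ensures safety [3].

### C. Safety with Unknown Dynamics

As in [1], the prior is $\operatorname{vec}F\sim\mathcal{GP}(\operatorname{vec}M_0,\,B_0\otimes A)$. We take $M_0$ smooth and the sample paths continuous, and we allow $A\succeq0$ to be singular. Write $A=LL^\top$ with $L$ of full column rank. Then
$$F=M_0+LG,$$
where the rows of $G$ are independent centered processes with covariance $B_0$. The $k$th measurement is $F(x_k)\underline u_k$ plus independent $\mathcal N(0,\varsigma^2A)$ noise, with $\varsigma>0$.

**Assumption 1.** Let $\mathcal F_k$ be generated by the first $k$ measurements and by a random seed independent of $F$ and the noise. The sampling point $(x_{k+1},u_{k+1})\in\mathcal X\times\mathcal U$ is $\mathcal F_k$-measurable.

This assumption is in force throughout. Under it, the law of $\operatorname{vec}F$ given $\mathcal F_k$ is the process $\mathcal{GP}(\operatorname{vec}M_k,B_k\otimes A)$ of [1, Prop. 3].

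*Remark 1.* Assumption 1 covers fixed data sets. It also covers active learning in which the plant is steered to requested points, with arbitrary arrival times. It does not in general cover recording data wherever the plant happens to be. The sampling location then carries further information about $F$, and the regression formulas need not give the conditional law.

Let $\mu_k(x,u)$ and $\sigma_k(x,u)$ be the conditional mean and standard deviation of $\mathrm{CBC}(x,u)$. Given a reference input $\hat u$, a margin $\zeta\ge0$ and multipliers $c_k\ge0$, the SOCP is
$$\min_{u\in\mathcal U}\|R(x)(u-\hat u)\|\quad\text{subject to}\quad \mu_k(x,u)-c_k\sigma_k(x,u)\ge\zeta. \tag{3}$$

**Definition 1.** A solution of (1) on $[0,T)$, $T\le\infty$, with measurable input in $\mathcal U$, is *certified* if it starts at $x_0$, stays in $\mathcal X$, and at almost every $t$ satisfies the constraint in (3) for some $k=k(t)$.

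**Problem 1.** Determine the conditional law of $\mathrm{CBC}(x,u)$ for arbitrary $r$.

**Problem 2.** Find the smallest multipliers for which, with probability at least $1-\delta$, every certified trajectory is safe.

## IV. Distribution of the Barrier Condition

Let $m_f$ be the first column of $M_0$ and $M_g$ the remaining columns. Define the known functions $h_0=h$ and $h_{j+1}=\nabla h_j^\top m_f$. Consider the condition
$$A\nabla h_j\equiv0,\qquad \nabla h_j^\top M_g\equiv0\qquad(0\le j\le r-2). \tag{4}$$
Call the input gain *uncertain* if the lower right $m\times m$ block of $B_0(x,x)$ is nonzero on a dense subset of $\Omega$.

**Proposition 1.**

(i) Suppose the input gain is uncertain and, with positive prior probability, $\mathcal L_g\mathcal L_f^jh\equiv0$ for $0\le j\le r-2$. Then (4) holds.

(ii) Under (4), these identities hold almost surely, and $\eta=(h_0,\dots,h_{r-1})$. Given $\mathcal F_k$, the variable $\mathrm{CBC}(x,u)$ is Gaussian, with
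$$\mu_k=\nabla h_{r-1}^\top M_k\underline u+k_\alpha^\top\eta,\qquad \sigma_k=\|L^\top\nabla h_{r-1}\|\,s_k,\qquad s_k(x,u)=\sqrt{\underline u^\top B_k(x,x)\underline u}. \tag{5}$$
For $0<\delta\le1/2$, the constraint $\mathbb P(\mathrm{CBC}\ge\zeta\mid\mathcal F_k)\ge1-\delta$ is therefore equivalent to the constraint in (3) with $c_k=\Phi^{-1}(1-\delta)$.

*Proof.* Suppose that $j\le r-2$ and $\mathcal L_f^jh=h_j$ almost surely, as is the case for $j=0$. For each $x$ and each column $g_i$ of $g$, the variable $\nabla h_j(x)^\top g_i(x)$ is Gaussian with variance
$$[B_0(x,x)]_{i+1,i+1}\,\nabla h_j(x)^\top A\nabla h_j(x).$$
Under the hypothesis of (i) it has an atom at zero, so its mean and variance vanish. Density and continuity give (4) for this $j$.

Next, $A\nabla h_j\equiv0$ implies $\nabla h_j^\top F=\nabla h_j^\top M_0$. Hence $\mathcal L_f^{j+1}h=h_{j+1}$, which closes the induction. The same step, starting from (4), gives the identities in (ii) and
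$$\mathrm{CBC}=\nabla h_{r-1}^\top F\underline u+k_\alpha^\top\eta .$$
This is affine in $F$ with deterministic coefficients, and (5) follows. ∎

At $\delta=10^{-2}$ the instantaneous multiplier falls from $9.95$ to $2.33$. At $\delta=10^{-6}$ it falls from about $1000$ to $4.75$.

*Remark 2.* A prior with uncertain gain that violates (4) gives probability zero to systems of relative degree $r$. Thus (4) is no additional restriction when both $f$ and $g$ are learned. Priors with a known gain can violate (4), and we do not treat those that do.

**Assumption 2.** Condition (4) holds, and $s_0>0$ on $\mathcal X\times\mathcal U$.

## V. Safety over an Infinite Horizon

### A. Tolerable Violations of the Barrier Condition

We first show that the barrier inequality may fail by a superlinear function of any quantity that decays with the output.

**Lemma 1.** Let $K,\omega>0$ and $p>\max\{1,\lambda/\omega\}$. There is $\varepsilon_0>0$, depending only on $K,\omega,p$, the $\lambda_j$ and $\eta(x_0)$, with the following property. Consider a trajectory satisfying (2), and write $b(t)=\mathrm{CBC}(x(t),u(t))$. Suppose
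$$0\le V(t)\le K\big(e^{-\omega t}+(\mathsf E_\omega*\|\bar\eta\|)(t)\big). \tag{6}$$
If $M\ge1$ and, almost everywhere, $|b|\le M$ and $b\ge-\varepsilon_0M^{1-p}V^p$, then the trajectory is safe.

*Proof.* Write $b=b^+-b^-$. Let $\varpi$ be the measure $|b|\,dt$ plus an atom of mass $\psi_{r-1}(x_0)$ at zero, and let $\Gamma=\mathsf E_{\lambda_1}*\dots*\mathsf E_{\lambda_r}\ge0$. Solving the equations for $\psi_{r-1},\dots,\psi_0$ in turn and using (2) gives
$$h\ge\Gamma*\varpi-2\,\Gamma*b^-. \tag{7}$$

Choose $a<\min\{\omega,\lambda\}$ and $\lambda'$ with $\lambda<\lambda'<pa$. The vector $\eta$ solves a linear system with poles $-\lambda_j$ and input $b$. Since the atom of $\varpi$ is positive, $\|\eta\|\le C\,\mathsf E_a*\varpi$. Also $\|\bar\eta\|\le C(\|\eta\|+|b|)$ and $\mathsf E_\omega*\mathsf E_a\le\mathsf E_a/(\omega-a)$. Hence (6) gives $V\le C\,\mathsf E_a*\varpi$.

Put $a'=(pa-\lambda')/(p-1)>0$. By Hölder's inequality,
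$$(\mathsf E_a*\varpi)^p\le(\mathsf E_{\lambda'}*\varpi)(\mathsf E_{a'}*\varpi)^{p-1}\le CM^{p-1}\,\mathsf E_{\lambda'}*\varpi .$$
Thus $b^-\le C\varepsilon_0\,\mathsf E_{\lambda'}*\varpi$. One factor of $\Gamma$ is $\mathsf E_\lambda$, so $\Gamma*\mathsf E_{\lambda'}\le\Gamma/(\lambda'-\lambda)$. For small $\varepsilon_0$ we obtain $\Gamma*b^-\le\frac12\Gamma*\varpi$, and (7) gives $h\ge0$. ∎

### B. Errors of Adaptively Selected Functionals

A *functional* is an element $v$ of the Gaussian Hilbert space spanned by the entries of $G$. Write
$$e_k(v)=v-\mathbb E[v\mid\mathcal F_k],\qquad s_k(v)^2=\operatorname{Var}(v\mid\mathcal F_k).$$
On a finite-dimensional space of functionals, $e_k$ is linear and $s_k$ is a seminorm that is nonincreasing in $k$. For a functional selected from the data, we evaluate these maps at the selected element. Note that $s_k(a^\top G(x)\underline u)=s_k(x,u)$ for every unit vector $a$.

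**Lemma 2.** At a stopping time $T$, select a functional $w$ from a countable set, $\mathcal F_T$-measurably, with $s_T(w)\le1$. For $\beta>0$,
$$\mathbb P\Big(T<\infty,\ \sup_{k\ge T}|e_k(w)|>\beta\Big)\le2e^{-\beta^2/2}.$$

**Lemma 3.** Let $q,H\ge1$ be integers, $0<\tau\le1$ and $\beta>0$. At a stopping time $T$, select a set $\mathcal V$ of functionals from a finite list, $\mathcal F_T$-measurably. Suppose that $\mathcal V$ lies in a finite-dimensional space, that $s_0\le1$ on $\mathcal V$, and that
$$\dim\operatorname{span}\{v^{\otimes q}:v\in\mathcal V\}\le H .$$
Outside an event of probability at most $2H(2+q\log_2(1/\tau))e^{-\beta^2/2}$,
$$|e_k(v)|\le(2H)^{1/q}\beta\max\{s_k(v),\tau\}\qquad\text{for all }k\ge T,\ v\in\mathcal V.$$

*Proofs.* See Appendix A.

### C. Main Result

**Definition 2.** A realization $F$ is *$(K,\omega)$-minimum phase* if there is $x^*\in\mathcal Z$ with two properties. First, $V=\|x-x^*\|$ satisfies (6) along every trajectory from $x_0$ in $\mathcal X$ with inputs in $\mathcal U$. Second, on $\mathcal X\times\mathcal U$,
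$$K^{-1}\|x-x^*\|\le\|F(x)\underline u\|+\|\eta(x)\|\le K\big(\|x-x^*\|+|h^{(r)}(x,u)|\big). \tag{8}$$

For example, suppose that in $C^1$ bi-Lipschitz coordinates $(\eta,y)$ the internal dynamics are $\dot y=Q(y,\bar\eta)$. Let $Q$ be Lipschitz, with $Q(y^*,0)=0$ at a point $(0,y^*)$ of $\mathcal X$, and
$$(y-y^*)^\top Q(y,0)\le-\omega\|y-y^*\|^2 .$$
Grönwall's inequality gives (6). The bound $\|Q(y,0)\|\ge\omega\|y-y^*\|$ and the Lipschitz property give (8). If $r=n$ and $\eta$ is a coordinate system vanishing at a point of $\mathcal X$, every realization is minimum phase, with a common $K$ for each $\omega$.

**Proposition 2.** Let Assumptions 1 and 2 and condition (2) hold. Consider either of the following cases.

(a) Fix $K,\omega>0$, and suppose $G$ has almost surely finite $C^\nu(\Omega)$ norm for some $\nu>\max\{1,\lambda/\omega\}$. Put $d=0$.

(b) Suppose $h$ and $M_0$ are real analytic, the Jacobian of $\eta$ has rank $r$ on $\mathcal Z$, and $G$ almost surely has a bounded holomorphic extension to a fixed complex neighborhood of $\mathcal X$. Put $d=n-r$.

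There is a constant $C_0$, independent of $\delta$, $\zeta$, $k$ and the sampling rule, with the following property. For $0<\delta<1$ and $\zeta\ge0$, with $1/0=\infty$, let
$$\Lambda_k=\log\frac1\delta+(d+1)\log\log\big(3+\min\{k,1/\zeta\}\big),\qquad c_k^2\ge2\Lambda_k+C_0\log(2+\Lambda_k). \tag{9}$$
Then there is an event of probability at least $1-\delta$ on which every certified trajectory is safe, provided in case (a) that the realized $F$ is $(K,\omega)$-minimum phase.

*Proof.* See Appendix B.

*Remark 3.* Case (a) includes Matérn kernels with smoothness parameter above $\max\{1,\lambda/\omega\}$, and it requires no knowledge of $x^*$. If the minimum-phase property has prior probability at least $1-\delta'$, the total risk is at most $\delta+\delta'$. Case (b) includes the RBF kernel used in [1]. Its rank condition holds whenever the relative degree is exactly $r$ at each point of $\mathcal Z$ [10]. For $\zeta>0$, (9) permits a single constant multiplier, asymptotic to $\sqrt{2\log(1/\delta)}$ as $\delta\to0$. The constant $C_0$ depends on the model, the domain, the poles and $x_0$, and in case (a) on $K,\omega,\nu$. We have not optimized it.

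## VI. Optimality of the Multiplier

**Proposition 3.** Let $\zeta=0$, $1\le r\le n$, $d\in\{0,n-r\}$ and $\epsilon>0$, and fix the poles. There is a model satisfying the hypotheses of Proposition 2(b) for which the statements below hold. If $d=0$, it also satisfies those of Proposition 2(a), and every realization is minimum phase.

(i) Suppose the deterministic multipliers satisfy $\limsup_k c_k^2/\log\log k<2(d+1)$. There are a deterministic sampling schedule and reference input for which, with probability at least $1-\epsilon$, the controller (3) produces a certified trajectory on $[0,\infty)$ that is unsafe.

(ii) Suppose $c_k(\delta)^2\le\alpha\log(1/\delta)+\alpha'(1+\log\log(k+3))$, with $0\le\alpha<2$ and any fixed $\alpha'$. For all sufficiently small $\delta$, there are a sampling schedule and reference input for which (3) produces an unsafe certified trajectory with probability greater than $\delta$.

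*Proof.* See Appendix C.

*Remark 4.* Part (i) applies to constant multipliers. Hence the trajectory statement of [1, Prop. 6] does not hold in general at zero margin under continued updates. The proof also shows that a time-uniform RBF confidence band on an $n$-dimensional cube needs the coefficient $2(n+1)$ in front of $\log\log k$. This exceeds both coefficients in Proposition 2.

## VII. Conclusion

For an MVGP with uncertain input gain, the barrier chance constraint has an exact cone formulation at every relative degree. Under Assumption 1, the further cost of protecting the whole trajectory is governed by the zero dynamics. For minimum-phase systems with enough smoothness, it equals, to leading order, the cost of sequentially estimating one Gaussian number. Open problems include explicit lower-order constants, feasibility guarantees, and sampling locations that themselves reveal the dynamics.

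## Appendix A. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Condition on $\mathcal F_T$ and fix $N\ge T$. Consider the increments
$$\mathbb E[w\mid\mathcal F_{k+1}]-\mathbb E[w\mid\mathcal F_k]\qquad(T\le k<N),$$
followed by $e_N(w)$. By Assumption 1, each is conditionally centered Gaussian, with a variance known before it is revealed. These variances sum to $s^2=s_T(w)^2\le1$.

Interpolate the increments with independent Brownian bridges. The result is a continuous martingale with total quadratic variation $s^2$. By the Dambis–Dubins–Schwarz theorem, there is a Brownian motion $W$ with
$$e_k(w)=W(s^2)-W(s^2-s_k(w)^2)\qquad(T\le k\le N).$$
Time reversal at $s^2$ and the reflection principle bound the probability of $\max_{T\le k\le N}|e_k(w)|>\beta$ by $4(1-\Phi(\beta))\le2e^{-\beta^2/2}$. Let $N\to\infty$. ∎

*Proof of Lemma 3.* Condition on $\mathcal F_T$. By continuity we may replace $\mathcal V$ by a countable dense subset. Both bounds increase with $H$, so we may suppose that the tensor span has dimension exactly $H$.

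Fix a determinant on this span. Let $\Delta\in(0,\infty)$ be the supremum of $|\det(v_1^{\otimes q},\dots,v_H^{\otimes q})|$ over $v_j\in\mathcal V$. At time $T$, start with a list $w_1,\dots,w_H\in\mathcal V$ whose absolute determinant is at least $\Delta/2$.

At each time $k\ge T$, consider the normalized functionals $w=v/\max\{s_k(v),\tau\}$, $v\in\mathcal V$, and expand
$$w^{\otimes q}=\sum_{j=1}^H a_jw_j^{\otimes q}.$$
While some $w$ has a coefficient with $|a_j|>2$, replace $w_j$ by $w$, taking the first such pair in a fixed enumeration.

Each replacement more than doubles the absolute determinant, which never exceeds $\tau^{-qH}\Delta$. Hence at most $H(2+q\log_2(1/\tau))$ functionals ever enter the list. Each enters at a stopping time, with conditional standard deviation at most one. By Lemma 2, outside an event of the stated probability, all their errors remain at most $\beta$ after entry.

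Once the replacements at time $k$ are complete, apply $e_k^{\otimes q}$ to the expansion. This gives $|e_k(w)|^q\le2H\beta^q$ for every normalized $w$. ∎

## Appendix B. Proof of Proposition 2

Rescale $A$, $B_0$ and $\varsigma$, without changing the model, so that $s_0\le1/e$ on $\mathcal X\times\mathcal U$. Fix the following quantities.

- In case (a), $\Xi$ is the $C^\nu$ norm of $G$ and $V=\|x-x^*\|$. Choose $\max\{1,\lambda/\omega\}<p<\nu$ and $1<\gamma<\nu/p$.
- In case (b), $\Xi$ is the supremum of $\|G\|$ on the complex neighborhood, $V=\|\eta\|$, $\omega=\lambda$ and $p=\gamma=2$. Here (6) follows by writing $\dot\eta=-\lambda\eta+(\lambda\eta+\dot\eta)$.

For $i\ge0$, put
$$\tau_i=e^{-\gamma^i},\qquad \ell_i=\log(1/\delta)+\ell_*+(d+1)\,i\log\gamma,\qquad q_i=\lceil\ell_i^2\rceil .$$
Here $\ell_*\ge3$ is a sufficiently large constant. Constants denoted by $C$, $C_1$, $C_2$ or $C_3$ do not depend on $\ell_*,i,k,\delta,\zeta$ or the sampling rule.

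**Step 1: Coarse bounds.** Fernique's theorem gives $\mathbb E e^{\Xi^2/C}<\infty$. Apply Doob's inequality to the conditional expectations of this variable, and then Jensen's inequality. With probability at least $1-\delta/3$,
$$\Xi+\sup_k\mathbb E[\Xi\mid\mathcal F_k]\le\ell_0. \tag{10}$$
On this event, $|\mathrm{CBC}|\le M:=C\ell_0$, and $(G-\mathbb E[G\mid\mathcal F_k])\underline u$ is $C\ell_0$-Lipschitz on $\mathcal X\times\mathcal U$. The functions $s_k(x,u)$ are always $C$-Lipschitz, because $s_k(v)\le s_0(v)$ for every functional.

For each $i$, take a $\tau_i$-net of $\mathcal X\times\mathcal U$ with at most $Ce^{(n+m)\gamma^i}$ points. At each net point, stop when $s_k$ first falls to $C\tau_i$ or below, with $C$ exceeding the Lipschitz constant by one. Apply Lemma 2 to each row of $G\underline u/(C\tau_i)$, with $\beta^2$ a large multiple of $\ell_0+\gamma^i$. The failure probabilities sum to at most $\delta/3$. Outside these events, (10) and the Lipschitz bounds give, for all $i,k,x,u$,
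$$s_k(x,u)\le\tau_i\quad\Longrightarrow\quad\|(F-M_k)\underline u\|+|\mathrm{CBC}-\mu_k|\le\Delta_i:=C\ell_0\gamma^i\tau_i. \tag{11}$$

**Step 2: Critical triples.** Assume (10) and (11), and in case (a) assume that $F$ is minimum phase. Call $(k,x,u)$ *critical* if it satisfies the constraint in (3) and
$$\mathrm{CBC}(x,u)<-\varepsilon_0M^{1-p}V(x)^p .$$
By Lemma 1, it suffices to exclude critical triples.

Relative to the prior, the posterior precision operator is the identity plus at most $nk$ rank-one terms of bounded norm. By Assumption 2, it follows that $s_k(x,u)\ge1/(C\sqrt{k+1})$. Each triple therefore has a unique *level* $i$ with $\tau_{i+1}<s_k(x,u)\le\tau_i$, and $\gamma^i\le C\log(k+3)$.

A critical triple has $\mu_k\ge\zeta$ and $\mathrm{CBC}<0$. At level $i$, (11) yields
$$\zeta\le\Delta_i,\qquad|\mathrm{CBC}|\le\Delta_i,\qquad V(x)\le\rho_i:=C\ell_0\gamma^i\tau_i^{1/p}. \tag{12}$$
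Choose the last constant so that $\Delta_i\le\rho_i$. Since $\Delta_i\le C\ell_0\tau_i^{1/2}$, the first inequality gives $\gamma^i\le2\log(C\ell_0/\zeta)$ when $\zeta>0$. Combining the two bounds on $\gamma^i$, every critical triple satisfies
$$\ell_i\le\Lambda_k+\ell_*+C\log\ell_0. \tag{13}$$

**Step 3: Local approximation.** For each $i$ we construct a stopping time $T_i$, a set $\mathcal X_i\subset\mathcal X$ known at $T_i$, and an approximation $P_i(x)$ that is linear in $G$. They have three properties.

1. Every critical triple of level $i$ has $k\ge T_i$ and $x\in\mathcal X_i$.
2. On $\mathcal X_i$, we have $\|G-P_i\|\le C\,\Xi\,\tau_{i+1}\ell_i^{-3}$.
3. The $q_i$th tensor powers of $\mathcal V_i=\{a^\top P_i(x)\underline u:\|a\|=1,\ x\in\mathcal X_i,\ u\in\mathcal U\}$ span a space of dimension at most $H_i=\lceil\ell_i^C\gamma^{id}\rceil$.

*Case (a).* Since $\eta(x^*)=0$, we have $|h^{(r)}|\le|\mathrm{CBC}|+CV$. By (8), (11) and (12), a critical triple of level $i$ satisfies
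$$s_k(x,u)\le\tau_i,\qquad\|M_k(x)\underline u\|+\|\eta(x)\|\le C_1\rho_i. \tag{14}$$
These inequalities involve only the data. Let $T_i$ be the first $k$ at which they have a solution in $\mathcal X\times\mathcal U$, and let $(x^i,u^i)$ be the lexicographically smallest solution. This defines $T_i$ and $x^i$ without reference to $x^*$.

Under the assumptions of Step 2, (11) and the left inequality of (8) give $\|x^i-x^*\|\le C\rho_i$. Every critical triple of level $i$ therefore has $k\ge T_i$ and $\|x-x^i\|\le C_2\rho_i$.

Put $\varrho_i=(\tau_{i+1}\ell_i^{-3})^{1/\nu}$. Fix a maximal $\varrho_i$-separated subset of $\mathcal X$, and partition $\mathcal X$ into cells by assigning each point to a nearest member. Let $\mathcal X_i$ be the union of the cells meeting the ball of radius $C_2\rho_i$ about $x^i$. Their number is at most
$$C(1+\rho_i/\varrho_i)^n\le\ell_i^C,$$
because $\gamma^i\tau_i^{1/p-\gamma/\nu}$ is bounded in $i$.

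On each cell, let $P_i$ be the Taylor polynomial of $G$ of degree $\lceil\nu\rceil-1$ at the center. For large $\ell_*$ the ball of radius $\varrho_i$ about the center lies in $\Omega$, which gives property 2. The functionals from one cell lie in a space of bounded dimension, so their tensor powers span at most $(q_i+1)^C$ dimensions. This gives property 3.

*Case (b).* Take $T_i=0$ and $\mathcal X_i=\{x\in\mathcal X:\|\eta(x)\|\le\rho_i\}$. Property 1 follows from (12).

Cover $\mathcal X$ by finitely many images of $[-1,1]^n$ under analytic charts $\chi$, each mapping the closed complex polydisc of radius two into the complex neighborhood. By the rank condition, we can use charts of two kinds. Charts of the first kind have coordinates $(y,\xi)\in\mathbb R^d\times\mathbb R^r$, and $\eta\circ\chi$ is a positive constant times $\xi$. On charts of the second kind, $\|\eta\|$ is bounded away from zero.

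Cauchy's estimate bounds the Taylor coefficient of $G\circ\chi$ with multi-index $\kappa$ by $\Xi2^{-|\kappa|}$. Define $P_i$ by keeping exponents below $D_i=q_i+2^{i+2}$ in each $y$ coordinate, and below $q_i$ in all other coordinates. On overlaps, use the first chart. Since $q_i\ge5$, summing the omitted terms gives, on charts of either kind,
$$\|G-P_i\|\le C\,\Xi\,\big(2^{-D_i}+2^{-q_i}\|\eta\|^5\big).$$
Now $2^{-D_i}\le2^{-q_i}\tau_{i+1}$ and $\rho_i^5\le C\ell_0^5\tau_{i+1}$. This proves property 2.

In each chart, $(a^\top P_i\underline u)^{\otimes q_i}$ is a tensor-valued polynomial in $a$, $u$ and the chart coordinates. It has at most $(q_i+1)^{n+m}q_i^{2n}(q_iD_i)^d$ monomials, and its values lie in the span of their coefficients. This proves property 3.

**Step 4: Exclusion of critical triples.** By property 2, $s_0\le1$ on $\mathcal V_i$ when $\ell_*$ is large. Apply Lemma 3, without conditioning on the events of Step 1, with
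$$T=T_i,\qquad q=q_i,\qquad \tau=\tau_{i+1},\qquad\beta_i^2=2\ell_i+C_3\log\ell_i .$$
For large $C_3$, the failure probability is at most
$$\ell_i^C\gamma^{i(d+1)}e^{-\beta_i^2/2}\le\delta e^{-\ell_*}\ell_i^{-2}.$$
These probabilities sum to at most $\delta/3$ when $\ell_*$ is large. Moreover, $\log(2H_i)\le C\ell_i$, so $(2H_i)^{1/q_i}\le1+C/\ell_i$.

Suppose that none of the exceptional events occurs and that $(k,x,u)$ is critical at level $i$. The vector $L^\top\nabla h_{r-1}(x)$ is nonzero, since otherwise $\mathrm{CBC}=\mu_k\ge0$. Let $a$ be its unit direction, and put
$$v=a^\top G(x)\underline u,\qquad v'=a^\top P_i(x)\underline u,\qquad s=s_k(x,u)>\tau_{i+1}.$$
Property 2 and (10) give $s_k(v-v')\le Cs\ell_i^{-3}$ and $|e_k(v-v')|\le Cs\ell_i^{-2}$. Consequently,
$$|e_k(v)|\le\big[(1+C/\ell_i)\beta_i+C\ell_i^{-2}\big]s\le(2\ell_i+C\log\ell_i)^{1/2}s .$$
By (13) and (9), this is at most $c_ks$, provided $C_0$ is chosen large after $\ell_*$ is fixed. Hence $\mathrm{CBC}\ge\mu_k-c_k\sigma_k\ge0$, a contradiction. The exceptional events have total probability at most $\delta$. ∎

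## Appendix C. Proof of Proposition 3

**The model.** Take the state $(\eta,y,z)\in\mathbb R^r\times\mathbb R^d\times\mathbb R^{n-r-d}$, the input $(v,w)\in\mathbb R^d\times\mathbb R$, the barrier $h=\eta_1$, and
$$\dot\eta_i=\eta_{i+1}\ (i<r),\qquad\dot\eta_r=\phi(y)+w,\qquad\dot y=v,\qquad\dot z=-\lambda z .$$
Here $\phi$ is centered Gaussian with kernel $e^{-\|y-y'\|^2/2}$ and is measured with unit noise variance. For $d=0$ it is a standard normal constant, and every realization is minimum phase with $x^*=0$, $\omega=\lambda$ and a common $K$. Start from $\eta=(0,\dots,0,1)$, $y=0$, $z=0$.

Let $\phi_k$ and $\sigma_k$ be the posterior mean and standard deviation of $\phi$. By Doob's inequality there is $R_0\ge1$, independent of the design, such that with probability at least $1-\epsilon$,
$$|\phi|\le R_0\quad\text{and}\quad\sup_k|\phi_k|\le R_0\qquad\text{on }[0,1]^d. \tag{15}$$
Choose $R_1$ so that $|\mathrm{CBC}|\le2R_0+1$ along a trajectory implies $\|\eta\|\le R_1$. Put $R_2=R_0+1+\|k_\alpha\|R_1$ and
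$$\mathcal X=\{\|\eta\|\le R_1\}\times[0,1]^d\times[-1,1]^{n-r-d},\qquad\mathcal U=[-1,1]^d\times[-R_2,R_2].$$

Use the Euclidean cost in (3), with a reference $(v(t),-R_2)\in\mathcal U$ that keeps $y$ in the cube. If (15) holds and $c_k\sigma_k\le1$, the solution is $v(t)$ together with $w=-\phi_k-k_\alpha^\top\eta+c_k\sigma_k$. The state stays in $\mathcal X$, and
$$\mathrm{CBC}=\phi(y)-\phi_k(y)+c_k\sigma_k(y). \tag{16}$$

**The design for (i).** Fix $S\ge3$ and set $k_1=0$. At stage $j$, let $y_j$ maximize $\sigma_{k_j}$ on the cube, with maximum $\bar\sigma_j$. Take
$$k_{j+1}-k_j=\lceil S/\bar\sigma_j^2\rceil$$
measurements at $(0,y_j,0)$ with zero input. This design is deterministic. Stage $j$ divides the variance at $y_j$ by a factor in $[S+1,S+2]$.

Each $\sigma_k$ is $1$-Lipschitz, so $\bar\sigma_j\le\bar\sigma_i/2+\|y_j-y_i\|$ for $i<j$. Stages with $\bar\sigma_j\in(3t/4,t]$ therefore have $t/4$-separated sampling points, and there are at most $Ct^{-d}$ of them. Summing over geometric values of $t$ gives
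$$j\le C\bar\sigma_j^{-d-1},\qquad k_j\le C\bar\sigma_j^{-d-3}. \tag{17}$$
In particular, $\bar\sigma_j\to0$.

For $D\ge2$, the prior covariance matrix on the grid $\{1/D,\dots,1\}^d$ has smallest eigenvalue at least $D^{-CD}$. To see this in one dimension, keep the first $D$ terms of
$$e^{-(y-y')^2/2}=e^{-y^2/2}e^{-y'^2/2}\sum_{l\ge0}\frac{(yy')^l}{l!}.$$
By Lagrange interpolation, the inverse of the resulting Vandermonde matrix has entries of modulus at most $(2D)^D$. The bound for general $d$ follows by taking Kronecker powers.

Twice the mutual information between $\phi$ and the first $k_j$ measurements is the sum of the logarithms of the variance reduction factors. It is thus at most $j\log(S+2)$. It is also at least the logarithm of the ratio of the prior and posterior covariance determinants on the grid. Hadamard's inequality gives
$$j\log(S+2)\ge D^d\big(2\theta_j-CD\log D\big),\qquad\theta_j=\log(1/\bar\sigma_j).$$
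Taking $D=\lfloor\theta_j/(C\log\theta_j)\rfloor$, with $C\ge1$, yields $j\ge\theta_j^{d+1-o(1)}$. With (17), we conclude that
$$\log\log k_j\le\frac{1+o(1)}{d+1}\log j .$$
The hypothesis of (i) now gives $c_{k_j}^2\le2\vartheta\log j$ for some $\vartheta<1$ and all large $j$, where $\vartheta$ does not depend on $S$. Choose $S$ with $\vartheta<S/(S+1)$. By (17), there is also $j_0$ such that $c_{k_j}\bar\sigma_j\le1$ for all $j\ge j_0$.

**A large error occurs almost surely.** Define
$$Z_j=\frac{(\phi_{k_j}-\phi)(y_j)}{\bar\sigma_j},\qquad I_j=\frac{(\phi_{k_j}-\phi_{k_{j+1}})(y_j)}{\bar\sigma_j}.$$
The innovations $I_j$ are independent centered Gaussians with variances at least $S/(S+1)$. Hence $\sum_j\mathbb P(I_j\ge c_{k_j}+1)=\infty$, and almost surely these events occur infinitely often.

Let $\mathcal E$ be the event that $Z_j\ge c_{k_j}+1$ for some $j\ge j_0$. Given $\mathcal F_{k_{j+1}}$, the variable $I_j$ is known and $Z_j-I_j$ is symmetric. Therefore $\mathbb P(\mathcal E\mid\mathcal F_{k_{j+1}})\ge1/2$ infinitely often. Lévy's zero-one law gives $\mathbb P(\mathcal E)=1$.

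**The error causes a violation.** Collect the stages before $j_0$ offline. At each later stage, steer $y$ to $y_j$, hold it there using model $k_j$, and then add the measurements of that stage.

Suppose that (15) holds and $Z_j\ge c_{k_j}+1$. During the hold, (16) is a constant at most $-\bar\sigma_j$. Thus $h$ converges exponentially to a value at most $-\bar\sigma_j/\prod_i\lambda_i$. Since $\|\eta\|\le R_1$, a sufficiently long deterministic holding time makes $h$ negative. This proves (i).

**Proof of (ii).** Hold $y=0$, take $k=\lceil\log^2(1/\delta)\rceil$ offline measurements there, and make no further updates. Then $\sigma_k=(k+1)^{-1/2}$, so $c_k\sigma_k\le1$ for small $\delta$.

The standard normal variable $Z=(\phi_k(0)-\phi(0))/\sigma_k$ is independent of $\phi_k(0)$, whose variance is at most one. The event
$$|\phi_k(0)|\le1,\qquad c_k+1\le Z\le c_k+2$$
therefore has probability at least
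$$\tfrac12(2\pi)^{-1/2}e^{-(c_k+2)^2/2}\ge\delta^{\alpha/2+o(1)}>\delta .$$
On this event, (16) is a constant in $[-2,0)$. The state stays in $\mathcal X$, the program remains feasible, and $h$ converges to a negative value. ∎
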